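# Tight Dimension-Free Mistake Bounds for Deterministic Online Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adversary presents $m$ closed convex subsets of a Hilbert space, one per round, in any order and with repetitions. The learner knows the sets only through projections and may project only onto the set currently presented. It makes a mistake when its prediction is farther than $\varepsilon$ from that set. If the sets have a common point of norm at most $R$, the passive-aggressive method makes at most $\rho^2$ mistakes, where $\rho=R/\varepsilon$. We prove that, for all $m\ge2$ and $\rho\ge2$, the best dimension-free mistake bound of deterministic algorithms using finitely many projections per round is
$$\min\{\rho^2,\ m2^{m/2}\rho\},$$
up to an absolute constant factor. One projection per round suffices to come within a factor $O(\sqrt m)$ of this bound. Randomized algorithms with a bounded number of projections per round cannot improve on it by more than a factor $O(m)$.

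**Running title:** Online Projection Algorithms.

**Key-words:** Online learning, convex feasibility, mistake bounds, acceleration, lower bounds.

## 1 Introduction

Passive-aggressive learning algorithms [6] are projection methods. Each example defines a convex set of acceptable weight vectors, and the learner moves toward that set. Censor, Reich and Zaslavski [4] showed that a wide range of step sizes leads to bounds on the number of rounds with a large loss. They also proposed studying projection algorithms for convex feasibility [3] from this viewpoint, with tight online bounds taking the place of asymptotic convergence. We address the resulting question: how many mistakes must a projection algorithm make on $m$ convex sets when it has no control over their order?

The bounds of [4, 6], like that of Novikoff [11], are quadratic in the ratio $\rho$ between the norm of a solution and the tolerance. They rest on the distance inequality behind the relaxation method [1]. Offline, the dependence on $\rho$ can be made linear, either by averaging the iterates of a splitting method [7] or by Nesterov's acceleration [10]. These methods, however, decide which set is used next. Other analyses prescribe a cyclic or random order [8, 9, 12], or require every set to return within a bounded time [5]. In the online problem a set may disappear for an arbitrarily long time. For three or more general convex sets in an arbitrary order, we know of no earlier dimension-free mistake bound of smaller order than $\rho^2$.

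We show that the optimal deterministic bound is of order $\min\{\rho^2,m2^{m/2}\rho\}$, uniformly in $m\ge2$ and $\rho\ge2$, when finitely many projections onto the current set are allowed on each round. For every fixed $m$, therefore, the linear dependence on $\rho$ survives an arbitrary order. Its price is exponential in $m$, and in high dimension this price is unavoidable even for affine subspaces. The classical quadratic bound is of optimal order precisely when $m\ge2\log_2\rho-2\log_2\log_2\rho-O(1)$.

Our algorithms run one splitting iteration for each subfamily of the sets. These iterations share their primal variable, and this sharing is the reason that $2^{m/2}$ appears in place of $2^m$. The basic step is Spingarn's form of the Douglas–Rachford method [14], with the mean replaced by the center of a smallest enclosing ball. The grouping of rounds resembles the phases used in paging [13].

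Our lower bounds use chains of hidden coordinates [2, 10]. From Woodworth and Srebro [15] we borrow the delayed assignment of links to oracles and the use of random directions. We add a tree that keeps exponentially many chains hidden until their turn comes, and small decoy constraints that turn the search for each link into mistakes.

We treat the general framework and the optimal upper bound (Section 2), algorithms with one projection per round (Section 3), the matching deterministic lower bound (Section 4) and randomized algorithms (Section 5). In Sections 3 and 5 we do not determine the exact polynomial factor in $m$.

## 2 Online convex feasibility

Let $H$ be a real Hilbert space, let $m\ge2$ and put $I:=\{1,\dots,m\}$. Let $C_i\subseteq H$, $i\in I$, be nonempty closed convex sets with metric projections $P_i$.

On *round* $t$ the algorithm announces a *prediction* $w^t\in H$. It then receives an index $i_t\in I$ and the *loss*
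$$\ell_t:=d(w^t,C_{i_t}).$$
Before the next round it may evaluate $P_{i_t}$ at finitely many adaptively chosen points. It has no other access to the sets. Its memory and its other computations are unrestricted.

Fix $\varepsilon>0$. For a run of $T$ rounds and a vector $u\in H$, set
$$E_\varepsilon:=\{t\le T\mid \ell_t>\varepsilon\},\qquad \widehat\ell_t:=d(u,C_{i_t}).$$
The rounds in $E_\varepsilon$ are the *mistakes*. We call the family *$R$-consistent* if its sets have a common point of norm at most $R$, and we write $\rho:=R/\varepsilon$.

The passive-aggressive method $w^1=0$, $w^{t+1}=P_{i_t}w^t$ satisfies $\|w^{t+1}-u\|^2\le\|w^t-u\|^2-\ell_t^2$ for every common point $u$. On an $R$-consistent family it therefore has
$$\operatorname{card}(E_\varepsilon)\le\rho^2. \tag{2.1}$$
For this method the order $\rho^2$ is already attained by alternating between two lines that meet at an angle of order $1/\rho$.

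Our framework maintains $\kappa\ge1$ vectors called *centers*. For each nonempty $S\subseteq I$ it also maintains a counter $n_S$, a vector $\sigma_S$ and vectors $y_{S,i}$, $i\in S$. All of these start at zero. Every nonempty $S$ is initially *unsettled*. The empty set is *settled*, with $w_\emptyset:=0$.

The data change only through the following operation. A *sweep* of an unsettled set $S$ with a center $z$ requires the points
$$p_{S,i}=P_i(z+y_{S,i}),\qquad i\in S, \tag{2.2}$$
for the current values of $z$ and $y_{S,i}$. It computes
$$z':=\operatorname*{argmin}_{x\in H}\ \max_{i\in S}\|y_{S,i}+x-p_{S,i}\|^2,\qquad y_i':=y_{S,i}+z'-p_{S,i}, \tag{2.3}$$
and then does one of two things.

- If $\max_{i\in S}\|y_i'\|\le(n_S+1)\varepsilon$, it declares $S$ settled and puts $w_S:=(\sigma_S+z')/(n_S+1)$. Nothing else changes.
- Otherwise, it replaces $z,\ y_{S,i},\ \sigma_S,\ n_S$ by $z',\ y_i',\ \sigma_S+z',\ n_S+1$, respectively.

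**Algorithm 2.1** ***Online Projection Algorithm with a Shared Center***

**Initialization:** *Use one center $z$, and set $U=\emptyset$.*

**Iterative step:** *(1) Predict $w^t=w_U$ and receive $i_t$ and $\ell_t$. If $\ell_t\le\varepsilon$, go to the next round.*

*(2) Add $i_t$ to $U$.*

*(3) For every unsettled $S\supseteq U$, compute $p_{S,i_t}=P_{i_t}(z+y_{S,i_t})$.*

*(4) If $U$ is unsettled, sweep $U$ and then reset $U=\emptyset$.*

The algorithm does not use $R$. It stores $O(m2^m)$ vectors and makes at most $2^{m-1}$ projections per round. Our basic lemma applies to any sequence of sweeps, however it is scheduled.

**Lemma 2.2** *Suppose that the sets $S_1,\dots,S_J$ are swept in this order, using $\kappa$ centers. Then every settled set $S$ satisfies*
$$d(w_S,C_i)\le\varepsilon\quad\text{for all } i\in S. \tag{2.4}$$
*Moreover, for every $u\in H$, with $\delta_j:=\max_{i\in S_j}d(u,C_i)$,*
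$$\sum_{j=1}^J|S_j|\le m2^{m-1}+\Big(\frac m2+\frac14\Big)\frac{2^{m/2}}{\varepsilon}\Big(\sqrt\kappa\,\|u\|+\sum_{j=1}^J\delta_j\Big). \tag{2.5}$$

**Proof.** By induction, $\sigma_S-y_{S,i}$ is a sum of $n_S$ points of $C_i$. At the sweep that settles $S$, the vector $\sigma_S+z'-y_i'$ is therefore a sum of $n_S+1$ such points. Hence $w_S-y_i'/(n_S+1)\in C_i$, which gives (2.4).

Put $r_S:=\max_{i\in S}\|y_{S,i}\|$ and define
$$\Phi:=\Big(\sum_z\|z-u\|^2+\sum_S r_S^2\Big)^{1/2},$$
where the first sum runs over the centers. Initially $\Phi=\sqrt\kappa\,\|u\|$.

Consider the $j$th sweep, with set $S=S_j$ and center $z$. Fix $i\in S$ and write $y=y_{S,i}$, $p=p_{S,i}$ and $g=z+y-p$. By (2.2), $\langle g,P_iu-p\rangle\le0$. Consequently,
$$\langle g,u-p\rangle\le\|g\|\delta_j\le(\|y\|+\|z-p\|)\delta_j.$$
It follows that
$$
\begin{aligned}
\|y+u-p\|^2&=\|y\|^2+2\langle g,u-p\rangle-\|z-p\|^2+\|z-u\|^2\\
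&\le(\|y\|+\delta_j)^2+\|z-u\|^2.
\end{aligned}\tag{2.6}
$$

Let $f$ be the function minimized in (2.3). Since $f(x)-\|x\|^2$ is convex and continuous, $f$ has a unique minimizer $z'$, and $f(u)\ge f(z')+\|z'-u\|^2$. Together with (2.6) this yields
$$\max_{i\in S}\|y_i'\|^2+\|z'-u\|^2\le(r_S+\delta_j)^2+\|z-u\|^2. \tag{2.7}$$
Because $r_S\le\Phi$, a sweep that updates the data increases $\Phi$ by at most $\delta_j$. A sweep that settles its set leaves $\Phi$ unchanged.

The definition of a sweep ensures that $r_S\ge n_S\varepsilon$ at all times. After the last sweep we thus have
$$\varepsilon\Big(\sum_S n_S^2\Big)^{1/2}\le\Phi\le\sqrt\kappa\,\|u\|+\sum_{j=1}^J\delta_j. \tag{2.8}$$
Each $S$ is swept at most $n_S+1$ times. By the Cauchy–Schwarz inequality,
$$\sum_{j=1}^J|S_j|\le\sum_S|S|+\Big(\sum_S|S|^2\Big)^{1/2}\Big(\sum_S n_S^2\Big)^{1/2}.$$
Now $\sum_S|S|=m2^{m-1}$ and $\sum_S|S|^2=m(m+1)2^{m-2}$, so (2.5) follows from (2.8). ■

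**Theorem 2.3** *Assume that the family is $R$-consistent and that $\rho\ge m2^{m/2}$. Then, for every sequence of indices, Algorithm 2.1 satisfies*
$$\operatorname{card}(E_\varepsilon)\le m2^{m/2}\rho.$$

**Proof.** The set $U$ is settled at the start of every round. By (2.4), a mistake can occur only if $i_t\notin U$.

Divide the mistakes into *windows*, each ending with a reset of $U$. If a window ends with $U=S$, it contains exactly one mistake for each index in $S$. No sweep occurs earlier in that window, so step (3) has supplied all the points (2.2), and the sweep in step (4) is legitimate. The final, unfinished window contains at most $m$ mistakes. Therefore
$$\operatorname{card}(E_\varepsilon)\le m+\sum_{j=1}^J|S_j|. \tag{2.9}$$

Apply Lemma 2.2 with $\kappa=1$ and a common point $u$ of norm at most $R$. Our assumption on $\rho$ gives
$$m+m2^{m-1}\le\tfrac34m2^m\le\tfrac34\,2^{m/2}\rho.$$
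Hence $\operatorname{card}(E_\varepsilon)\le(m/2+1)2^{m/2}\rho\le m2^{m/2}\rho$. ■

**Theorem 2.4** *Let the sets $C_i$ be arbitrary nonempty closed convex sets, possibly without a common point. For every sequence of indices and every $u\in H$, Algorithm 2.1 satisfies*
$$\operatorname{card}(E_\varepsilon)\le m2^m+\frac{m2^{m/2}}{\varepsilon}\Big(\|u\|+\sum_{t\in E_\varepsilon}\widehat\ell_t\Big). \tag{2.10}$$

**Proof.** The proof of (2.9) did not use consistency. Each $\delta_j$ equals $\widehat\ell_t$ for some $t$ in the $j$th window. The windows are disjoint, so $\sum_j\delta_j\le\sum_{t\in E_\varepsilon}\widehat\ell_t$. Substituting (2.5) into (2.9) proves (2.10). ■

### 2.1 Special cases

*Recurring learning tasks.* Suppose that each index represents a batch of examples, and that the loss of each example is a nonnegative convex $L$-Lipschitz function of the weight vector. For bounded data this covers the hinge losses for binary classification, regression and multiclass problems in [4].

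Let $C_i$ be the set of weight vectors with zero loss on batch $i$. Then $P_i$ is the passive-aggressive update for that batch, as in the model of continual classification in [8]. The loss of $w$ on any example of the batch is at most $L\,d(w,C_i)$. If $u$ has zero loss on all batches, Theorem 2.4 with $\varepsilon=\gamma/L$ shows that at most
$$m2^m+m2^{m/2}L\|u\|/\gamma$$
rounds contain an example whose loss exceeds $\gamma$. The batches are never stored, and neither the bound nor the number of stored vectors depends on their sizes.

*Unannounced indices.* Theorems 2.3 and 2.4 remain valid if $m$ is known but $i_t$ is not revealed, at the cost of additional projections. Keep, for each label, a record of all queries and answers obtained under that label in step (3). On a mistake, give the current set the smallest label whose entire record it reproduces. An unused label has an empty record.

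Records only grow, so a set never receives a label that it once failed. It also cannot move to a larger label while it is the latest recipient of its present one. Distinct labels therefore have distinct latest recipients, and at most $m$ labels are used.

A set that reproduces a record contains all its recorded answers, so (2.4) applies to it. Inequality (2.6) uses only the set that was actually queried. The proofs are otherwise unchanged.

## 3 One projection per round

Algorithm 2.1 makes many projections because it does not know which set will end the current window. We can instead collect the points (2.2) after the window has ended. A *job* consists of an unsettled set $S$, a center reserved for it, and a nonempty *waiting set* contained in $S$.

**Algorithm 3.1** ***Online Algorithm with One Projection per Round***

**Initialization:** *Use $m$ centers, set $U=\emptyset$, and start with no open jobs.*

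**Iterative step:** *(1) Predict $w^t=w_U$ and receive $i_t$ and $\ell_t$. If $\ell_t\le\varepsilon$, go to the next round.*

*(2) If $i_t$ lies in the waiting set of an open job with set $S$ and center $z$, compute $p_{S,i_t}=P_{i_t}(z+y_{S,i_t})$ and remove $i_t$ from that waiting set. If the waiting set becomes empty, sweep $S$ with $z$ and close the job.*

*(3) Add $i_t$ to $U$.*

*(4) If $U$ is unsettled, open a job with set $U$, waiting set $U$ and a center not reserved by another open job. Then reset $U=\emptyset$.*

**Theorem 3.2** *Algorithm 3.1 is well defined and makes at most one projection per round. For arbitrary nonempty closed convex sets, every sequence of indices and every $u\in H$,*
$$\operatorname{card}(E_\varepsilon)\le m2^{m+1}+\frac{m2^{m/2}}{\varepsilon}\Big(\sqrt m\,\|u\|+\sum_{t\in E_\varepsilon}\widehat\ell_t\Big). \tag{3.1}$$
*In particular, if the family is $R$-consistent and $\rho\ge m2^{m/2}$, then $\operatorname{card}(E_\varepsilon)\le2m^{3/2}2^{m/2}\rho$.*

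**Proof.** Each step preserves the property that $U$ and the waiting sets of the open jobs are pairwise disjoint. Hence step (2) serves at most one job. Also, at most $m$ jobs are ever open, including a newly opened one, so step (4) finds a free center.

If a job with set $S$ is open, its waiting set is a nonempty subset of $S$ disjoint from $U$. Thus $U\ne S$, and no second job for $S$ is opened. It follows that $S$ stays unsettled, and that its vectors $y_{S,i}$ and its reserved center stay unchanged, until the job is completed. Every sweep is therefore legitimate.

As before, a window that ends with $U=S$ contains exactly $|S|$ mistakes. Each completed window opens one job, and all but at most $m$ of the jobs have led to sweeps. Consequently,
$$\operatorname{card}(E_\varepsilon)\le m(m+1)+\sum_j|S_j|,\qquad \sum_j\delta_j\le\sum_{t\in E_\varepsilon}\widehat\ell_t.$$
Lemma 2.2 with $\kappa=m$ gives (3.1). For the last assertion, use $m2^{m+1}\le2\cdot2^{m/2}\rho$ and $2\le m^{3/2}$. ■

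## 4 A lower bound for deterministic algorithms

Fix positive integers $n$ and $b$, and put $h:=12\varepsilon\sqrt n$. Call $A\subseteq I$ *active* if $|A|\ge4b-2$. For each active $A$, fix disjoint subsets $A_0,A_1\subseteq A$ of size $2b-1$, with $\min A\in A_0$.

We construct a rooted tree. Every vertex $v$ other than the root has a parent $v^-$, a *height* $h_v>0$ and a set of *owners* $O(v)\subseteq I$. There are three kinds of vertices.

- *Locks.* These are the subsets of $I$, and $\emptyset$ is the root. A nonempty $A$ has parent $A\setminus\{\min A\}$, height $h(\min A)^2$ and the single owner $\min A$.
- *Chain vertices.* To each active lock $v_0^A:=A$ we attach a path $v_1^A,\dots,v_n^A$. The vertex $v_k^A$ has parent $v_{k-1}^A$ and height $h$. Its owners form a $b$-element subset of $A_{k\bmod2}$, to be chosen later.
- *Decoys.* For each active $A$, each $1\le k\le n$ and each $i\in A_{k\bmod2}$, we attach to $v_{k-1}^A$ a leaf with height $3\varepsilon$ and the single owner $i$.

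A vertex and its parent have no common owner, and heights do not increase along a path leading away from the root.

Let $V$ be the set of vertices other than the root, and let $\{e_v\}_{v\in V}$ be orthonormal. Define
$$\xi_\emptyset(x):=1,\qquad \xi_v(x):=\langle x,e_v\rangle/h_v,\qquad D_v:=\xi_{v^-}-\xi_v.$$
The gradient $a_v$ of the affine function $D_v$ satisfies
$$0<\|a_v\|\le\sqrt2/h_v. \tag{4.1}$$

All the functions $D_v$ vanish at $u:=\sum_{v\in V}h_ve_v$. There are $2^{m-j}$ locks with minimum $j$, and $\sum_{j\ge1}j^42^{-j}=150$. Hence
$$\|u\|^2\le2^m\big(150h^2+nh^2+9nm\varepsilon^2\big),$$
where the last term accounts for the decoys. If $n\ge m$, or if the decoys are omitted, this gives
$$\|u\|\le150\cdot2^{m/2}n\varepsilon. \tag{4.2}$$

**Lemma 4.1** *Let $A$ be active, let $0\le k\le n$ and $\eta\ge0$, and let $\Gamma\subseteq V$ be the path from the root to $v_k^A$. Suppose that for each $i\in A$ the point $x$ is within $\varepsilon$ of a point $x^i$ such that $|D_v(x^i)|\le\eta$ for all $v\in\Gamma$ owned by $i$. Then*
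$$\xi_{v_k^A}(x)>0.52-(m+n)\eta.$$

**Proof.** All owners of vertices of $\Gamma$ belong to $A$. For $v\in\Gamma$, put
$$\theta_v:=\max\{0,|D_v(x)|-\eta\}/\|a_v\|.$$
If $i\in O(v)$, then $\theta_v\le|\langle a_v,x-x^i\rangle|/\|a_v\|$. Vertices of $\Gamma$ with a common owner are not adjacent, so their gradients are orthogonal. Bessel's inequality gives
$$\sum_{v\in\Gamma:\ i\in O(v)}\theta_v^2\le\varepsilon^2\qquad\text{for all } i\in A. \tag{4.3}$$

In particular, $\theta_v\le\varepsilon$ for every lock in $\Gamma$. Now sum (4.3) over the $4b-2$ indices in $A_0\cup A_1$. Each chain vertex is counted $b$ times. Over the chain vertices of $\Gamma$ we therefore have $\sum\theta_v^2\le4\varepsilon^2$, and hence $\sum\theta_v\le2\varepsilon\sqrt n$.

The locks in $\Gamma$ have distinct minima. By (4.1),
$$
\begin{aligned}
1-\xi_{v_k^A}(x)=\sum_{v\in\Gamma}D_v(x)
&\le(m+n)\eta+\frac{\sqrt2\,\varepsilon}{h}\Big(\sum_{j\ge1}j^{-2}+2\sqrt n\Big)\\
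&\le(m+n)\eta+\frac{\sqrt2}{3}.
\end{aligned}
$$
Since $\sqrt2/3<0.48$, the lemma follows. ■

Initially the root is *revealed* and all other vertices are *hidden*. When $i_t$ is announced, we reveal every hidden vertex that is owned by $i_t$ and whose parent was revealed before round $t$.

Our index sequences consist of *phases*, one for each nonempty $A\subseteq I$, arranged in increasing order of $\sum_{i\in A}2^i$. Phase $A$ uses only indices in $A$, and its *opening round* uses the index $\min A$.

**Lemma 4.2** *For every such sequence:*

*(a) After the announcement of $i_t$, every hidden vertex owned by $i_t$ has a hidden parent.*

*(b) The lock $A$ is revealed on the opening round of phase $A$, and not earlier.*

**Proof.** Let $v$ be owned by $i_t$. If its parent was revealed before round $t$, then $v$ is now revealed. Its parent cannot be revealed on round $t$ itself, because the two have no common owner. This proves (a).

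For (b) we use induction on $|A|$. Put $j=\min A$. The parent $A^-$ is either the root or is first revealed in phase $A^-$. Every phase from that point until just before phase $A$ has the form $A^-\cup B$ with $B\subseteq\{1,\dots,j-1\}$. None of these phases uses $j$. The next occurrence of $j$ is thus the opening round of phase $A$. ■

**Theorem 4.3** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, let $\rho\ge2$ and let $H$ be infinite-dimensional. For every deterministic algorithm there are an $R$-consistent family of $m$ closed affine subspaces and a finite sequence of indices for which*
$$\operatorname{card}(E_\varepsilon)\ge c\min\{\rho^2,\ m2^{m/2}\rho\}. \tag{4.4}$$
*If the algorithm makes at most $Q$ projections per round, a finite dimension depending only on $m$, $\rho$ and $Q$ suffices.*

**Proof.** Assume first that $\rho\ge150\,m2^{m/2}$. Take
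$$n:=\Big\lfloor\frac{\rho}{150\cdot2^{m/2}}\Big\rfloor\ge m,\qquad b:=\max\{1,\lfloor m/8\rfloor\}\ge\frac m{16}.$$
Either $b=1$ or $4b-2\le m/2$. In both cases at least $2^{m-2}$ sets are active. Our family is
$$C_i:=\{x\in H\mid D_v(x)=0\text{ for all } v \text{ with } i\in O(v)\}. \tag{4.5}$$
By (4.2) it is $R$-consistent. We choose the indices, the owners and the vectors $e_v$ while running the algorithm.

*Vectors and answers.* When $v$ is revealed, choose $e_v$ to be a unit vector orthogonal to all vectors already chosen, all earlier queries and all predictions so far, including the current one. On round $t$, compute the loss and answer all queries using the set $C_{i_t}^t\supseteq C_{i_t}$ defined by those equations in (4.5) that belong to revealed vertices.

Let $p$ be the projection of a query, or of $w^t$, onto $C_{i_t}^t$. It differs from that point by a linear combination of revealed vectors. Hence $p$ is orthogonal to every vector chosen later, and $\xi_v(p)=0$ for all hidden $v$. By Lemma 4.2(a), $p$ satisfies the remaining equations of $C_{i_t}$. It is therefore also the projection onto $C_{i_t}$. Thus all answers and losses are correct for the final family.

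*Owners.* If $A$ is not active, phase $A$ consists of its opening round alone. If $A$ is active, the opening round is followed by $n$ *stages*. Stage $k$ begins just after $v_{k-1}^A$ is revealed. For $k=1$ this agrees with Lemma 4.2(b).

During stage $k$, let $W$ be the set of indices in $A_{k\bmod2}$ not yet announced in that stage. Initially $|W|=2b-1$. As soon as $|W|=b$, set $O(v_k^A):=W$. No member of this set has been announced since $v_{k-1}^A$ was revealed, so this choice agrees with the rule for revealing vertices. The next announcement of a member of $O(v_k^A)$ reveals $v_k^A$ and ends the stage. Each stage therefore lasts at least $b$ rounds.

*Indices.* Given a prediction $w^t$ in stage $k$, we distinguish two cases.

If $\xi_{v_{k-1}^A}(w^t)\ge1/2$, announce any $i\in W$. The decoy $v$ attached to $v_{k-1}^A$ and owned by $i$ is revealed only now, so $\xi_v(w^t)=0$. By (4.1),
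$$\ell_t\ge\frac{D_v(w^t)}{\|a_v\|}\ge\frac{3\varepsilon}{2\sqrt2}>\varepsilon.$$

If $\xi_{v_{k-1}^A}(w^t)<1/2$, apply Lemma 4.1 with $\eta=0$ to the path ending at $v_{k-1}^A$, all of whose vertices are revealed. For some $i\in A$, the point $w^t$ is farther than $\varepsilon$ from the solution set of the equations on that path owned by $i$. This solution set contains $C_i$. Announce this $i$.

Every round of every stage is thus a mistake. We stop after $bn2^{m-2}$ such rounds, which happens no later than the end of the last phase. We complete the remaining owner sets in any way consistent with the above rule, and choose the remaining vectors subject to the same orthogonality requirements. Since the algorithm is deterministic, it repeats this run on the resulting fixed family and sequence. We obtain
$$\operatorname{card}(E_\varepsilon)\ge bn2^{m-2}\ge\frac{m2^{m/2}\rho}{19200}. \tag{4.6}$$
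The run has $T\le bn2^{m-2}+2^m$ rounds. With at most $Q$ projections per round, dimension $|V|+(Q+1)T$ is sufficient.

Next suppose that $600\le\rho<150\,m2^{m/2}$. Let $m'\ge2$ be the largest integer with $150\,m'2^{m'/2}\le\rho$. Use the construction for $m'$ sets, and let the other sets equal $H$. By maximality, $m'2^{m'/2}\ge\rho/320$, so (4.6) gives a constant multiple of $\rho^2$.

Finally, if $2\le\rho<600$, one mistake suffices. Take any $u$ of norm $R$. At least one of $u$ and $-u$ is farther than $\varepsilon$ from $w^1$, and we let every $C_i$ consist of that point. ■

**Theorem 4.4** *Let $m\ge2$, let $\rho\ge2$ and let $H$ be infinite-dimensional. Let $M(m,\rho)$ be the smallest mistake bound that a deterministic algorithm, using finitely many projections per round, can guarantee for all $R$-consistent families of $m$ closed convex sets and all index sequences. Then*
$$c\min\{\rho^2,m2^{m/2}\rho\}\le M(m,\rho)\le\min\{\rho^2,m2^{m/2}\rho\}.$$

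**Proof.** The lower bound is Theorem 4.3. The upper bound follows from (2.1) if $\rho<m2^{m/2}$, and from Theorem 2.3 otherwise. ■

## 5 A lower bound for randomized algorithms

The exponential factor persists for randomized algorithms, even when the sets and their order are fixed before the algorithm makes its random choices.

**Theorem 5.1** *There is an absolute constant $c'>0$ with the following property. Let $m\ge2$, $\rho\ge2$ and $Q\ge1$, and let the dimension of $H$ be sufficiently large in terms of these parameters. For every randomized algorithm making at most $Q$ projections per round, there are a fixed $R$-consistent family of $m$ closed convex sets and a fixed finite sequence of indices for which*
$$\mathbb E\operatorname{card}(E_\varepsilon)\ge c'\min\{\rho^2,\ 2^{m/2}\rho\}.$$

**Proof.** By averaging, it suffices to prove the bound for a random family and a random sequence, both independent of the algorithm's random choices.

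If $\rho<300$, take $u$ of norm $R$ and let all sets equal $\{u\}$ or all equal $\{-u\}$, with equal probabilities. The first round is a mistake with probability at least $1/2$. If $\rho\ge300$, we may assume that $\rho\ge150\cdot2^{m/2}$, by decreasing $m$ as in the proof of Theorem 4.3.

Use the tree of Section 4 without decoys, with $b=1$ and $n:=\lfloor\rho/(150\cdot2^{m/2})\rfloor$. All owners are then determined in advance. Choose $\{e_v\}_{v\in V}$ uniformly among the orthonormal systems in a fixed $N$-dimensional subspace, where $N$ is specified below. Put $\eta:=1/(100(m+n))$ and
$$C_i:=\{x\in H\mid \|x\|\le R,\ |D_v(x)|\le\eta\text{ for all } v\text{ with } i\in O(v)\}. \tag{5.1}$$
By (4.2), this family is $R$-consistent.

Generate the indices independently of the vectors $e_v$. An inactive phase has only its opening round. In an active phase $A$, the opening round is followed by *free rounds*, with independent indices uniform on $A$, until $v_n^A$ is revealed. After the last phase, always use the index $1$.

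Let $\alpha_t:=1/|A|$ if $t$ is a free round of phase $A$, and let $\alpha_t:=0$ otherwise. This number is determined by $i_1,\dots,i_{t-1}$. By Lemma 4.2(b), it is the conditional probability that round $t$ reveals a chain vertex. Almost surely all chain vertices are eventually revealed, one at a time, and there are at least $n2^{m-2}$ of them. We can therefore fix $T$, depending only on $m$ and $n$, such that
$$\sum_{t=1}^T\mathbb E\alpha_t\ge n2^{m-3}. \tag{5.2}$$

Fix $t\le T$ and indices $i_1,\dots,i_{t-1}$ for which $t$ is a free round of some phase $A$. Fix also the algorithm's random choices. Consider an auxiliary run in which, on each round $s<t$, the constraints of the vertices that are still hidden are omitted from (5.1).

Every projection computed on round $s$ of this run, including the projection of $w^s$ that determines the loss, has norm at most $R$. It depends only on the vectors revealed up to and including round $s$. Likewise, $w^t$ depends only on the vectors revealed before round $t$.

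Given the revealed vectors, each hidden $e_v$ is uniform on the unit sphere of a subspace of dimension at least $N-|V|$. For any point $x$ determined by the revealed vectors and satisfying $\|x\|\le2R$, Markov's inequality gives
$$\Pr\{|\xi_v(x)|>\eta/2\}\le\frac{16R^2}{\eta^2h^2(N-|V|)}.$$
Take a union bound over at most $(Q+1)T|V|$ pairs of a point and a vertex. If $N$ is sufficiently large in terms of $m$, $\rho$ and $Q$, then with probability at least $1/2$ both of the following hold:

1. Every auxiliary projection $p$ satisfies $|\xi_v(p)|\le\eta/2$ for all $v$ hidden when $p$ is computed.
2. Either $\|w^t\|>2R$ or $|\xi_{v_n^A}(w^t)|\le\eta/2$.

By the first property and Lemma 4.2(a), each auxiliary projection satisfies the omitted constraints. The auxiliary run then coincides with the true run.

By the second property, $d(w^t,C_i)>\varepsilon$ for some $i\in A$. This is immediate from (5.1) if $\|w^t\|>2R$, and it follows from Lemma 4.1 with $k=n$ otherwise.

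Given the earlier indices, $i_t$ is uniform on $A$ and independent of $w^t$ and of the sets. Consequently,
$$\Pr\{t\in E_\varepsilon\mid i_1,\dots,i_{t-1}\}\ge\alpha_t/2.$$
Summing over $t$ and using (5.2), we obtain
$$\mathbb E\operatorname{card}(E_\varepsilon)\ge n2^{m-4}\ge\frac{2^{m/2}\rho}{4800},$$
as required. ■
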